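# Sharp Thresholds for Aligning Local Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures fitted separately at many inputs must be given a common labeling before their components can be regressed on the input. Hungarian matching along a minimum spanning tree (MST) is known to find this labeling when $2L\rho+4\epsilon<\Delta$. Here $\Delta$ is the component separation, $L$ the Lipschitz constant of the trajectories, $\rho$ the longest tree edge, and $\epsilon$ the local error. We replace this sufficient condition by the exact one. For $K$ univariate or diagonal-covariance components on a convex domain, it is
$$\frac{L\rho}{R}+2\arcsin\frac{\epsilon}{R}<\frac{\pi}{K},\qquad R=\frac{\Delta}{2\sin(\pi/K)}.$$
For unrestricted covariances, in every output dimension $p\ge2$, the threshold is the same with $2K$ in place of $K$. We also determine both thresholds for arbitrary domains. Below the threshold, MST–Hungarian alignment with squared Wasserstein cost is exact. Above it, no procedure based on the local fits has a recovery guarantee, on any design. The same analysis gives the sharp tolerance for total squared error. With Gaussian errors of variance $\varsigma^2$ at $N$ dense inputs, it lowers the required squared separation from $32\varsigma^2\log N$ to the optimal $4\varsigma^2\log N$.

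## 1 Introduction

When every input carries many observations, a conditional density can be learned in stages. The Generalized Gaussian Mixture Process (GGMP; Tekriwal et al., 2026) fits a mixture at each input, matches components between inputs, and smooths each matched component with a Gaussian process. A single wrong match can corrupt the regression targets over a large part of the domain.

The existing guarantee for the matching stage is Theorem 3.3 of Anonymous (2027). It states that MST–Hungarian alignment is exact, up to a global permutation, if
$$2L\rho+4\epsilon<\Delta. \tag{1}$$
Its proof uses the triangle inequality to make every correct pair closer than every incorrect pair. The accompanying impossibility result (their Proposition 3.4) concerns colliding components, for which $\Delta=0$. This leaves open what happens to separated components that violate (1), and whether a global procedure could tolerate more than greedy matching along a tree.

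We settle both questions under the same assumptions. Our results are the following.

- **A larger recovery region.** MST–Hungarian alignment with squared cost is exact under an explicit condition that is strictly weaker than (1) for every $K$ (Theorem 3.3). The condition distinguishes diagonal from full covariances and does not otherwise depend on dimension.
- **A matching converse.** Beyond the threshold, and for every design, two admissible models have identical local fits and different correspondences (Theorem 3.4). The greedy algorithm is therefore worst-case optimal, and the design matters only through $\rho$.
- **Aggregate and random errors.** We find the sharp bound on total squared error, which allows individual fits to violate the uniform bound (Theorem 3.5). For Gaussian errors on dense designs, the certified noise variance grows by a factor of eight for every fixed $K$, and cannot grow further (Corollary 3.6).

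## 2 Related Work

Relabeling mixture components is a classical problem (Stephens, 2000). The closest work to ours is Anonymous (2027), from which we take the assumptions, the algorithm, and the induction along the tree. That paper also observes that the MST minimizes the longest traversed edge. We change the analysis of a single edge and add a lower bound for separated components.

A second line studies matching under random noise. Collier & Dalalyan (2016) find the minimax separation for two noisy feature sets up to constants. Kunisky & Niles-Weed (2022) and Wee et al. (2026) obtain thresholds for large random point clouds seen in two or more views. In our main theorems the configuration, its motion, and the errors are all adversarial, and the threshold is exact at each finite $K$.

Our proofs draw on several established ideas. Testing an assignment one cycle at a time is cyclic monotonicity (Rockafellar, 1966); Ding & Niles-Weed (2022) study a version with a margin. A planar rotation is $K$-cyclically monotone exactly up to angle $\pi/K$ (Asplund, 1970; Bartz et al., 2007), and the same rotating polygon underlies our counterexample. Our Fourier argument follows the tradition of discrete Wirtinger inequalities (Fan et al., 1955), which Gromov (2001) extended to nonpositively curved spaces. Full-covariance Gaussians do not form such a space. For them we use the Procrustes description of the Wasserstein metric (Bhatia et al., 2019) and the parallel transport of Uhlmann (1986). The new step is to prove that the polygon is extremal under simultaneous motion and estimation error, in both geometries.

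## 3 Approach

### 3.1 Model and alignment procedure

Let $x_1,\dots,x_N\in\mathcal X\subset\mathbb R^d$ be distinct inputs, with $N\ge2$. At each $x_n$ we are given $K\ge2$ fitted Gaussians $\hat\theta_{n1},\dots,\hat\theta_{nK}$ on $\mathbb R^p$, in arbitrary order. Write $\mathcal W_2$ for the Wasserstein-2 distance.

**Assumption 3.1.** (A1) *Model:* the conditional law at $x$ is a mixture of Gaussians $\theta_1(x),\dots,\theta_K(x)$. (A2) *Separation:* $\mathcal W_2(\theta_j(x),\theta_k(x))\ge\Delta>0$ for all $x$ and $j\ne k$. (A3) *Smoothness:* each $\theta_k$ is $L$-Lipschitz in $\mathcal W_2$. (A4) *Local accuracy:* there are permutations $\tau_n$ with $\mathcal W_2(\hat\theta_{n,\tau_n(k)},\theta_k(x_n))\le\epsilon$ for all $n,k$.

This is Assumption 3.2 of Anonymous (2027) without its variance bounds, which the recovery results do not need.

*MST–Hungarian alignment* keeps the local labels at the root of a Euclidean MST of the inputs. It labels each child by the matching to its parent that minimizes total $\mathcal W_2^2$ cost (Kuhn, 1955). Let $\rho$ be the longest edge length of this tree. An alignment is *exact* if there is one permutation $\pi_0$ such that, for all $n,k$, the fit labeled $k$ at $x_n$ has local index $\tau_n(\pi_0(k))$.

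### 3.2 The threshold

We distinguish two component classes. In the *diagonal class*, all true and fitted covariances are diagonal, and we put $\nu=1$. This class includes univariate outputs and the multivariate implementation of Anonymous (2027). In the *full class*, $p\ge2$ and covariances are unrestricted, and we put $\nu=2$.

We also distinguish the *convex setting*, where $\mathcal X$ is convex, from the *general setting*, where it is arbitrary. For $m\ge2$ define
$$\gamma_m=\frac{\pi}{\nu m},\qquad R_m=\frac{\Delta}{2\sin\gamma_m},\qquad \beta_m=\begin{cases}L\rho/(2R_m)&\text{convex setting},\\ \arcsin\big(L\rho/(2R_m)\big)&\text{general setting},\end{cases}$$
with the convention $\arcsin z=\pi/2$ for $z\ge1$. The *critical error* is
$$\epsilon_m^*=R_m\sin\big((\gamma_m/2-\beta_m)_+\big). \tag{2}$$
Our recovery condition is $\epsilon<\epsilon_K^*$, or equivalently
$$\beta_K+\arcsin\frac{\epsilon}{R_K}<\frac{\gamma_K}{2}. \tag{3}$$

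To interpret (3), take $\nu=1$ and place the components at the vertices of a regular $K$-gon of side $\Delta$. Its radius is $R_K$. Motion along an edge can rotate it by $2\beta_K$, and estimation error can add $\arcsin(\epsilon/R_K)$ at each endpoint. Condition (3) says that the total is less than half the angle between neighboring vertices.

### 3.3 A cycle inequality

Every incorrect matching decomposes into cycles. The next proposition bounds the excess cost of one cycle, and all our positive results follow from it.

**Proposition 3.2 (Cycle inequality).** *Let $m\ge2$, $0<\gamma\le\pi/(\nu m)$, $R>0$, and $\alpha,\beta>0$ with $\alpha+\beta=\gamma/2$. For $k\in\mathbb Z_m$ and $r\in\mathcal I$, let $\vartheta_k^-$, $\vartheta_k^+$ and $\theta_k(r)$ be Gaussians in the class indexed by $\nu$. Assume that $\mathcal W_2(\theta_k(r),\theta_{k+1}(r))\ge2R\sin\gamma$ for all $k,r$, and that one of the following holds:*

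- *(arc) $\mathcal I=[-\beta,\beta]$ and every $\theta_k$ is $R$-Lipschitz;*
- *(chord) $\mathcal I=\{-\beta,\beta\}$ and $\mathcal W_2(\theta_k(-\beta),\theta_k(\beta))\le2R\sin\beta$ for every $k$.*

*Then, with $Z=\sum_k\sum_\pm\mathcal W_2^2(\vartheta_k^\pm,\theta_k(\pm\beta))$,*
$$\sum_{k\in\mathbb Z_m}\Big[\mathcal W_2^2(\vartheta_{k+1}^-,\vartheta_k^+)-\mathcal W_2^2(\vartheta_k^-,\vartheta_k^+)\Big]\ \ge\ 2\sin\gamma\,\cot\alpha\,\big(2mR^2\sin^2\alpha-Z\big). \tag{4}$$

The proof (Appendices B.1–B.3) represents the Gaussians by matrices and combines the constraints into one quadratic form. A Fourier transform around the cycle splits this form by frequency. In the diagonal class every frequency contributes a nonnegative amount. In the full class, the matrices may return from one circuit multiplied by an orthogonal matrix, which creates low frequencies with negative contributions. Optimality of the Wasserstein couplings forces the other frequencies to compensate for them.

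### 3.4 Sharp guarantees for the alignment stage

**Theorem 3.3 (Exact recovery).** *Let Assumption 3.1 and (3) hold. Then (i) the permutations $\tau_n$ in (A4) are unique; (ii) MST–Hungarian alignment is exact; and (iii) the fit labeled $k$ at $x_n$ is within $\mathcal W_2$ distance $\epsilon$ of $\theta_{\pi_0(k)}(x_n)$. In both settings, (3) is implied by*
$$2L\rho+4\epsilon<\Delta\sec\frac{\pi}{2\nu K},$$
*and so is strictly weaker than (1).*

The algorithm does not need to know $L$, $\epsilon$, or $\Delta$. The predictive error bound of Anonymous (2027, Theorem B.1) uses (1) only through these conclusions, so it also holds with (3) in place of (1).

In the converse, a *procedure* is any possibly randomized rule that labels the local fits using the design, the fits, and the constants $L,\epsilon,\Delta$.

**Theorem 3.4 (Impossibility beyond the threshold).** *Fix $K\ge2$, a component class and output dimension, and any design. In the convex setting, let $\mathcal X$ be any convex set containing the design. In the general setting, let $\mathcal X$ be the design itself. Suppose*
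$$\beta_K+\arcsin(\epsilon/R_K)>\gamma_K/2. \tag{5}$$
*Then there are two equal-weight models that satisfy Assumption 3.1 with the same local fits, and no labeling is exact for both. Their covariances are bounded and uniformly positive definite. Every procedure therefore fails on one of them with probability at least $1/2$. In the diagonal class, equality in (5) suffices.*

Condition (A4) charges every component for the largest error. To use the errors more efficiently, fix permutations $\tau_n$ describing the true correspondence and set
$$Z_n=\sum_{k=1}^K\mathcal W_2^2\big(\hat\theta_{n,\tau_n(k)},\theta_k(x_n)\big),\qquad I_K=\min_{2\le m\le K}m\,(\epsilon_m^*)^2 .$$

**Theorem 3.5 (Sharp tolerance for total error).** *Assume (A1)–(A3). If $Z_n+Z_{n'}<2I_K$ on every tree edge $(n,n')$, then MST–Hungarian alignment is exact. Conversely, for any $I>I_K$ and any design and domain as in Theorem 3.4, the conclusion of that theorem holds with (A4) replaced by $\max_nZ_n\le I$.*

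This gives a sharp result for random errors. In the *Gaussian error model*, the fitted covariances are correct, the fitted means have independent $\mathcal N(0,\varsigma^2\mathbf I_p)$ errors, and the $\tau_n$ are independent uniform permutations. Then the $Z_n$ are independent and satisfy, with $D=Kp$,
$$\mathbb E\exp\big(\lambda Z_n/(2\varsigma^2)\big)\le(1-\lambda)^{-D/2}\qquad(0<\lambda<1). \tag{6}$$

**Corollary 3.6 (Random errors).** *Assume (A1)–(A3) and fix $0<\eta<1$.*

*(i) If the $Z_n$ are independent and satisfy (6), and $\varsigma^2\log N\le(1-\eta)I_K$, then MST–Hungarian alignment fails with probability at most $(2/\eta)^DN^{-\eta/2}$.*

*(ii) In the diagonal class, $I_K\to\Delta^2/4$ as $L\rho\to0$, for every fixed $K$.*

*(iii) In the Gaussian error model, fix $K$, let $N\to\infty$, and suppose $\varsigma^2\log N\ge(1+\eta)\Delta^2/4$. There are constant $\Delta$-separated trajectories for which every procedure is exact with probability tending to zero, even if it is told the trajectories.*

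Proofs are in Appendices B.4–B.6.

## 4 Comparison with the earlier guarantee

### 4.1 Worst-case errors

Table 1 lists the intercepts of the boundary in (3). For two diagonal components on a convex domain, the admissible edge length grows by a factor $\pi/2$ and the admissible error by a factor $\sqrt2$. The gain decreases with $K$, and Theorem 3.4 shows that this decrease is unavoidable.

Table 1: Intercepts of the recovery boundary, where $\gamma=\pi/(\nu K)$.

| $\nu K$ | $\epsilon/\Delta$ at $L\rho=0$ | $L\rho/\Delta$ at $\epsilon=0$, general | $L\rho/\Delta$ at $\epsilon=0$, convex |
|---|---|---|---|
| Formula | $\frac14\sec(\gamma/2)$ | $\frac12\sec(\gamma/2)$ | $\gamma/(2\sin\gamma)$ |
| 2 | 0.354 | 0.707 | 0.785 |
| 3 | 0.289 | 0.577 | 0.605 |
| 4 | 0.271 | 0.541 | 0.555 |
| 10 | 0.253 | 0.506 | 0.508 |
| Condition (1) | 0.250 | 0.500 | 0.500 |

### 4.2 Random errors

For random errors the gain persists at every fixed $K$. In the Gaussian error model the largest error is $(1+o_{\mathbb P}(1))\varsigma\sqrt{2\log N}$. On dense designs, (1) therefore requires $\Delta^2>32\varsigma^2\log N$ to leading order. In the diagonal class, Corollary 3.6 replaces 32 by the optimal constant 4. If $\varsigma^2$ is inversely proportional to the number of replicates per input, one eighth as many replicates suffice.

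### 4.3 The role of the squared cost

The earlier theorem allows any strictly increasing function of $\mathcal W_2$ as the cost. At that level of generality its boundary cannot be moved. If $2L\rho+4\epsilon>\Delta$, two collinear fits at distance $\Delta$ can both shift along their line by some $\ell\in(\Delta/2,\Delta)$ across an edge. The correct distances are then $\ell,\ell$, and the swapped distances are $\Delta-\ell,\Delta+\ell$. The cost $1-e^{-\lambda\mathcal W_2}$ prefers the swap for large $\lambda$. Our results concern the squared cost, which is the one used in the experiments of Anonymous (2027).

## 5 Discussion and conclusion

Under separation, Lipschitz motion, and bounded local error, alignment has an explicit threshold, and greedy least-squares matching attains it. Global optimization over labelings cannot improve this worst case. Passing from diagonal to full covariances has exactly the effect of doubling $K$.

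The optimality statements have a specific scope. Theorem 3.4 concerns procedures that see the local fits. It extends to raw samples when (5) holds with $\epsilon=0$, since the two models then have the same law at every design point. Further assumptions, such as distinct weights or a narrow variance range for scalar outputs, can make recovery easier. Finally, Corollary 3.6 is proved optimal only as $L\rho\to0$; we do not determine the best possible threshold for random errors at fixed $L\rho>0$.

## References

Anonymous. GGMPs: Generalized Gaussian mixture processes for repeated-measure conditional density estimation. Manuscript under review for ICLR, 2027.

Edgar Asplund. A monotone convergence theorem for sequences of nonlinear mappings. In *Nonlinear Functional Analysis*, Proceedings of Symposia in Pure Mathematics 18, Part 1, 1970.

Sedi Bartz, Heinz H. Bauschke, Jonathan M. Borwein, Simeon Reich, and Xianfu Wang. Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative. *Nonlinear Analysis*, 66:1198–1223, 2007.

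Rajendra Bhatia, Tanvi Jain, and Yongdo Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37:165–191, 2019.

Olivier Collier and Arnak S. Dalalyan. Minimax rates in permutation estimation for feature matching. *Journal of Machine Learning Research*, 17, 2016.

Yunzi Ding and Jonathan Niles-Weed. Asymptotics of smoothed Wasserstein distances in the small noise regime. *arXiv:2206.06452*, 2022.

Ky Fan, Olga Taussky, and John Todd. Discrete analogs of inequalities of Wirtinger. *Monatshefte für Mathematik*, 59:73–90, 1955.

Mikhail Gromov. CAT($\kappa$)-spaces: construction and concentration. *Zapiski Nauchnykh Seminarov POMI*, 280, 2001.

Harold W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 2:83–97, 1955.

Dmitriy Kunisky and Jonathan Niles-Weed. Strong recovery of geometric planted matchings. In *ACM–SIAM Symposium on Discrete Algorithms*, 2022.

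R. Tyrrell Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17:497–510, 1966.

Matthew Stephens. Dealing with label switching in mixture models. *Journal of the Royal Statistical Society: Series B*, 62:795–809, 2000.

Vardaan Tekriwal, Mark D. Risser, Hengrui Luo, and Marcus M. Noack. GGMPs: Generalized Gaussian mixture processes. *arXiv:2603.10442*, 2026.

Armin Uhlmann. Parallel transport and "quantum holonomy" along density operators. *Reports on Mathematical Physics*, 24:229–240, 1986.

Timothy L. H. Wee, Kaylee Y. Yang, Zhou Fan, and Cheng Mao. Geometric planted matchings in high dimensions: The power of multiple views. *arXiv:2607.09026*, 2026.

## A Wasserstein geometry of Gaussians: background

A *lift* of $\mathcal N(\mu,\Sigma)$ is a real matrix $X=[\mu,H]\in\mathbb R^{p\times(p+1)}$ with $HH^\top=\Sigma$. Singular $\Sigma$ is allowed. Two lifts of the same Gaussian differ by right multiplication by $U=\operatorname{diag}(1,O)$ with $O$ orthogonal. Matrix norms are Frobenius norms.

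We use one cited fact (Bhatia et al., 2019, Theorem 1 and Section 3). For a fixed lift $X$ of $\theta$,
$$\mathcal W_2(\theta,\theta')=\min\{\|X-X'\|:\ X'\text{ a lift of }\theta'\}. \tag{7}$$
The minimizer there is a polar factor, which can be taken real for real matrices. Call a minimizing $X'$ *optimal for* $X$. We need three further observations.

*Symmetry.* If $[\mu',H']$ is optimal for $[\mu,H]$, then $H^\top H'$ is symmetric. Indeed, for every skew-symmetric $J$, the function $\lambda\mapsto\operatorname{tr}(H^\top H'e^{\lambda J})$ is maximal at zero, so $\operatorname{tr}(H^\top H'J)=0$.

*Paths.* A 1-Lipschitz path of Gaussians on a compact interval has a 1-Lipschitz lift from any prescribed initial lift. To see this, choose successive optimal lifts along a grid and interpolate linearly. The resulting paths are 1-Lipschitz, so a subsequence converges uniformly as the mesh tends to zero. The limit is a lift by continuity.

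*Diagonal class.* On diagonal covariances, $\mathcal N(\mu,\Sigma)\mapsto[\mu,\Sigma^{1/2}]$ is an isometry.

## B Proofs and theoretical results

For complex vectors, $\langle y,y'\rangle=(y')^*y$ and $|y|$ is the Euclidean norm. In Appendices B.1–B.3, $0<\gamma\le\pi/2$ and $\alpha,\beta>0$ satisfy $\alpha+\beta=\gamma/2$. Write
$$s=\sin\gamma,\quad q=\frac1{1+\cos\gamma},\quad t=\tan\alpha,\quad t_\beta=\tan\beta,\quad t_0=\tan\frac\gamma2=qs,\quad c=\frac1{1+t^2}.$$
The addition formula gives $t_0-t=t_\beta/[c(1-tt_\beta)]$, and hence
$$t+t_\beta/c\le t_0. \tag{8}$$

### B.1 Two coefficient functions

The following functions will arise when the true components are eliminated from the quadratic form. For $0\le u\le s^{-2}$, define
$$\begin{aligned}&\text{arc case:}&&f_e(u)=f_o(u)=\sqrt u\,\cot(\beta\sqrt u),\quad\text{with value }1/\beta\text{ at }u=0,\\&\text{chord case:}&&f_e(u)=\cot\beta,\qquad f_o(u)=\cot\beta-(u-1)t_\beta.\end{aligned}$$
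With $M(z)=z/(1+tz)$, put
$$A(u)=\frac{M(f_e(u))}{c}-tu,\qquad B(u)=M\big(c\,(f_o(u)-tu)\big).$$
Finally, for $0\le\xi\le1$, put
$$a(\xi)=sA(\xi/s^2)-1,\qquad b(\xi)=sB(\xi/s^2)-1,\qquad \xi_0=s^2 .$$

**Lemma B.1.** *The functions $a,b$ are smooth on $[0,1]$ and satisfy:*

*(i) $a(\xi_0)=b(\xi_0)=\cos\gamma$ and $-q\le a',b'\le0$;*

*(ii) $|a'(\xi_0)|+|b'(\xi_0)|\le q$;*

*(iii) $0\le a,b\le1$, and $a(\xi),b(\xi)\ge\sqrt{1-\xi}$ for $\xi\ge\xi_0$;*

*(iv) if $\gamma\le\pi/4$, then $|a''|+|b''|\le1/6$.*

*Proof.* **Step 1 (bounds on $f_e$ and $f_o$).** Both functions are nonincreasing, equal $\cot\beta$ at $u=1$, and satisfy
$$|f_e'|\le\beta/2,\qquad|f_e'|+|f_o'|\le t_\beta,\qquad|f_e''|,|f_o''|\le\beta^3/16. \tag{9}$$
This is immediate in the chord case. In the arc case, the partial fraction expansion of the cotangent gives
$$f_e(u)=\frac1\beta-\sum_{j\ge1}\frac{2\beta u}{j^2\pi^2-\beta^2u}.$$
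Here $\beta^2u\le(\gamma/(2\sin\gamma))^2\le\pi^2/16$, so each denominator is at least $\frac{15}{16}j^2\pi^2$. Differentiating termwise,
$$0\le-f_e'\le\frac\beta3\Big(\frac{16}{15}\Big)^2<\frac\beta2,\qquad 0\le-f_e''\le\frac{2\beta^3}{45}\Big(\frac{16}{15}\Big)^3<\frac{\beta^3}{16}.$$
Since $\beta\le t_\beta$, this proves (9).

For $f\in\{f_e,f_o\}$, the function $f(u)-tu$ has slope in $[-t_0,0]$ by (8) and (9). Its value at $u=1$ is $(1-tt_\beta)/t_\beta\ge1/t_0$. Therefore, on the whole interval,
$$f(u)-tu\ge\frac1{t_0}-t_0(s^{-2}-1)=\frac{1+\cos\gamma-q\cos^2\gamma}{s}\ge\frac1s. \tag{10}$$
The arguments of $M$ are thus positive, and $A,B$ are smooth.

**Step 2 (values and first derivatives).** At $u=1$ we have $1+tf_e=(t+t_\beta)/t_\beta$ and $1+tc(f_o-t)=c(t+t_\beta)/t_\beta$. Substitution gives
$$A(1)=B(1)=\frac{1-tt_\beta}{t+t_\beta}=\frac1{t_0},$$
so $a(\xi_0)=b(\xi_0)=1/q-1=\cos\gamma$. Next,
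$$-A'=t+\frac{|f_e'|}{c(1+tf_e)^2},\qquad -B'=\frac{c\,(t+|f_o'|)}{[1+tc(f_o-tu)]^2}.$$
Both lie in $[0,t_0]$ by (8)–(10). Since $a'=A'/s$, $b'=B'/s$ and $t_0/s=q$, part (i) follows. At $u=1$,
$$-A'-B'=t+\frac{t_\beta^2\,(t+|f_e'|+|f_o'|)}{c\,(t+t_\beta)^2}\le t+\frac{t_\beta}{c}\le t_0,$$
which proves (ii).

**Step 3 (range).** By (i), $a,b\le\cos\gamma+qs^2=1$, and $a,b\ge\cos\gamma\ge0$ on $[0,\xi_0]$. For $\xi\ge\xi_0$, put $C=\sqrt{1-\xi}\le\cos\gamma$. Then
$$a,b\ \ge\ \cos\gamma-q(\cos^2\gamma-C^2)=C+q(\cos\gamma-C)(1-C)\ \ge\ C.$$
This proves (iii).

**Step 4 (second derivatives).** For $z>0$ we have $0<M'(z)\le1$ and $|M''(z)|=2t/(1+tz)^3\le8/(27z)$. The chain rule and (8)–(10) give
$$|A''|\le\frac1c\Big(\frac{\beta^3}{16}+\frac{8s}{27}\cdot\frac{\beta^2}{4}\Big)\le\frac{t_0^3}{16}+\frac{2st_0^2}{27},\qquad |B''|\le\frac{\beta^3}{16}+\frac{8s}{27c}\,c^2t_0^2\le\frac{t_0^3}{16}+\frac{8st_0^2}{27}.$$
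Dividing by $s^3$ yields $|a''|+|b''|\le q^3/8+10q^2/27$. If $\gamma\le\pi/4$, then $q\le2-\sqrt2<0.59$, and this bound is below $1/6$. □

### B.2 Compensating for a low frequency

For $|\omega|\le\pi/2$, put $C=\cos\omega$ and evaluate $a,b$ at $\xi=\sin^2\omega$. For $d_0,d_1\in\mathbb C^p$, define
$$Q_\omega=|d_1|^2+b\,|d_0|^2-\frac{|d_1+Cd_0|^2}{1+a},\qquad S_\omega=\frac{\operatorname{Re}\langle d_1,\,Cd_1+d_0\rangle}{\sin\omega}\quad(\omega\ne0).$$
Cauchy–Schwarz gives $|d_1+Cd_0|^2\le(1+C)(|d_1|^2+C|d_0|^2)$. By Lemma B.1(iii),
$$Q_\omega\ge0\qquad\text{whenever }|\omega|\ge\gamma. \tag{11}$$
The next lemma handles a frequency below $\gamma$. It is needed only in the full class.

**Lemma B.2.** *Let $\gamma\le\pi/4$ and $0<|\omega_*|<\gamma$. There is $\lambda\in\mathbb R$ such that $Q_\omega+\lambda S_\omega\ge0$ for all $d_0,d_1$, both at $\omega=\omega_*$ and at every $\omega$ with $2\gamma-|\omega_*|\le|\omega|\le\pi/2$.*

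*Proof.* **Step 1 (a determinant criterion).** Put $\ell=\lambda/\sin\omega$ and $E(\xi)=a(\xi)b(\xi)-(1-\xi)$. In the variables $(d_1,d_0)$, the form has matrix
$$\begin{pmatrix}\frac{a}{1+a}+\ell C&\frac\ell2-\frac{C}{1+a}\\[2pt] \frac\ell2-\frac{C}{1+a}&\frac{b+E}{1+a}\end{pmatrix}.$$
Its determinant multiplied by $1+a$ is $E+\ell C(1+b+E)-(1+a)\ell^2/4$. Since $0\le a\le1$, it suffices to prove
$$b+E>0\qquad\text{and}\qquad\mathcal D:=E+\ell C(1+b+E)-\ell^2/2\ge0. \tag{12}$$

**Step 2 (choice of multiplier).** Let $g=E'(\xi_0)=1+(a'(\xi_0)+b'(\xi_0))\cos\gamma$. Lemma B.1 gives $E(\xi_0)=0$ and $\frac12\le q=1-q\cos\gamma\le g\le1$. It also gives $E''=a''b+2a'b'+ab''\ge-1/6$. Hence
$$E(\xi_0+h)\ge g\,(h-h^2/6)\qquad\text{whenever }\xi_0+h\in[0,1]. \tag{13}$$
Set
$$\delta=\xi_0-\sin^2\omega_*\in(0,\tfrac12),\qquad\zeta_*=qg\delta(1+\delta)^2,\qquad\lambda=\zeta_*\tan\omega_*.$$
We will use the elementary bounds
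$$q+\tfrac98q^2\le1,\qquad(1+\delta)^2\le\tfrac98(1+2\delta),\qquad(1+\delta)^2(1-2\delta)\le1. \tag{14}$$

**Step 3 (the low frequency).** At $\omega_*$ we have $\ell C=\zeta_*$ and $C^2=\cos^2\gamma+\delta\ge(1+2\delta)/2$. Also $a,b\ge\cos\gamma$. Thus $1+b\ge1/q$, $E\ge-\delta$, and $b+E\ge\cos\gamma-\delta>0$. By (13) and (14),
$$\begin{aligned}\mathcal D&\ge E+\frac{\zeta_*}{q}\Big(1-q\delta-\frac{q\zeta_*}{1+2\delta}\Big)\ \ge\ E+\frac{\zeta_*}{q}\Big(1-\big(q+\tfrac98q^2\big)\delta\Big)\\&\ge g\delta\Big[-1-\frac\delta6+(1+\delta)^2(1-\delta)\Big]=g\delta^2\Big(\frac56-\delta-\delta^2\Big)>0.\end{aligned}$$

**Step 4 (the other frequencies).** Put $\eta=\gamma-|\omega_*|$, so that $|\omega|\ge\gamma+\eta$. Because $\gamma\le\pi/4$,
$$\sin^2(\gamma+\eta)+\sin^2(\gamma-\eta)-2\sin^2\gamma=\cos2\gamma\,(1-\cos2\eta)\ge0.$$
It follows that $\xi=\sin^2\omega\ge\xi_0+\delta$. Therefore $1+b\le1/q$. Since $h-h^2/6$ increases on $[0,1]$, (13) gives $E\ge g\delta(1-\delta/6)>0$. In particular, $b+E>0$.

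Using $\xi_0\le1/2$ and $\xi_0(1-\xi_0)\le1/4$,
$$\tan^2\omega_*\cot^2\omega\le\frac{\xi_0(1-\xi_0)-\delta+\delta^2}{\xi_0(1-\xi_0)+\delta+\delta^2}\le\Big(\frac{1-2\delta}{1+2\delta}\Big)^2,$$
$$\frac{\tan^2\omega_*}{\sin^2\omega}\le\frac{\xi_0-\delta}{(\xi_0+\delta)(1-\xi_0+\delta)}\le\frac{2(1-2\delta)}{(1+2\delta)^2}.$$
Together with (14) and $g\le1$, these imply
$$\zeta:=|\ell|C\le\frac{qg\delta}{1+2\delta}<1,\qquad\frac{\ell^2}{2}\le\frac{q^2g^2\delta^2(1+\delta)^2}{(1+2\delta)^2}\le\frac98\cdot\frac{q^2g\delta^2}{1+2\delta}.$$
Consequently,
$$\mathcal D\ge E(1-\zeta)-\frac\zeta q-\frac{\ell^2}2\ge g\delta\Big[1-\frac\delta6-\frac{1+(q+\frac98q^2)\delta}{1+2\delta}\Big]\ge g\delta^2\Big[\frac1{1+2\delta}-\frac16\Big]>0.$$
This proves (12) at all the required frequencies. □

### B.3 Proof of Proposition 3.2

*Proof.* Rescale so that $R=1$, and let $F$ denote the left side of (4).

**Step 1 (lifting the cycle).** Traverse the closed chain
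$$\vartheta_0^-\to\theta_0(-\beta)\to\theta_0(\beta)\to\vartheta_0^+\to\vartheta_1^-\to\cdots\to\vartheta_{m-1}^+\to\vartheta_0^-.$$
Start from any lift and choose each new lift optimal for the preceding one. In the arc case, pass from $\theta_k(-\beta)$ to $\theta_k(\beta)$ by a 1-Lipschitz lift of the path instead. Denote the lifts of $\vartheta_k^\pm$ and $\theta_k(r)$ by $Y_k^\pm$ and $X_k(r)$.

The last lift has the form $Y_m^-=Y_0^-U$ with $U=\operatorname{diag}(1,O)$. Extend to all $k\in\mathbb Z$ by $Y^\pm_{k+m}=Y^\pm_kU$ and $X_{k+m}(r)=X_k(r)U$. In the diagonal class, use the isometric lifts of Appendix A and take $U$ to be the identity.

**Step 2 (one quadratic form).** Define $G_k(r)=\|X_{k+1}(r)-X_k(r)\|^2/(4s^2)$. By (7) and separation, $G_k(r)\ge1$. Define also
$$P_k=\begin{cases}\displaystyle\int_{-\beta}^{\beta}\big(\|\dot X_k(r)\|^2-G_k(r)\big)\,dr&\text{(arc)},\\[8pt]\displaystyle\frac{\|X_k(\beta)-X_k(-\beta)\|^2-2\sin^2\beta\,\sum_\pm G_k(\pm\beta)}{\sin2\beta}&\text{(chord)}.\end{cases}$$
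In both cases $P_k\le0$. Set
$$\mathcal L=\sum_{k=0}^{m-1}\Big\{\frac{\|Y_{k+1}^--Y_k^+\|^2-\|Y_k^--Y_k^+\|^2}{2s}+\sum_\pm\Big[\frac{\|Y_k^\pm-X_k(\pm\beta)\|^2}{t}-ct\,G_k(\pm\beta)\Big]+cP_k\Big\}.$$
By construction, $\|Y_{k+1}^--Y_k^+\|$ and $\|Y_k^\pm-X_k(\pm\beta)\|$ equal the corresponding Wasserstein distances. By (7), $\|Y_k^--Y_k^+\|\ge\mathcal W_2(\vartheta_k^-,\vartheta_k^+)$. Since $ct^2=\sin^2\alpha$,
$$\mathcal L\le\frac F{2s}+\frac{Z-2m\sin^2\alpha}{t}.$$
It therefore suffices to show that $\mathcal L\ge0$.

**Step 3 (Fourier decomposition).** Take an orthonormal eigenbasis of $U$ in $\mathbb C^{p+1}$ consisting of $(1,0,\dots,0)$ and vectors of the form $(0,v')$. Every matrix satisfies $\|X\|^2=\sum_v|Xv|^2$, so $\mathcal L$ is a sum of contributions from the basis vectors $v$. We show that each contribution is nonnegative.

Fix $v$ with $Uv=e^{i\phi}v$, and let
$$\Omega=\Big(\frac{\phi}{2m}+\frac\pi m\mathbb Z\Big)\cap\Big(-\frac\pi2,\frac\pi2\Big].$$
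The sequences $Y_k^\pm v$ and $X_k(r)v$ are multiplied by $e^{i\phi}$ when $k$ increases by $m$. Hence they have expansions, valid for all $k$,
$$Y_k^\pm v=m^{-1/2}\sum_{\omega\in\Omega}e^{2i\omega k}y_\omega^\pm,\qquad X_k(r)v=m^{-1/2}\sum_{\omega\in\Omega}e^{2i\omega k}z_\omega(r).$$
By Parseval's identity, the contribution of $v$ is $\sum_{\omega\in\Omega}\mathcal L_\omega$. Dropping the subscript on the coefficients and putting $u=\sin^2\omega/s^2$,
$$\mathcal L_\omega=\frac{|e^{2i\omega}y^--y^+|^2-|y^--y^+|^2}{2s}+\sum_\pm\Big[\frac{|y^\pm-z(\pm\beta)|^2}{t}-ctu\,|z(\pm\beta)|^2\Big]+cP(z).$$
Here $P(z)$ is obtained from $P_k$ by replacing $X_k$ with $z$ and $G_k$ with $u|z|^2$.

The lift $Y_{k+1}^-$ is optimal for $Y_k^+$. By the symmetry property in Appendix A and the choice of basis, $\langle Y_{k+1}^-v,Y_k^+v\rangle$ is real. Summing over $k$ gives
$$\sum_{\omega\in\Omega}\operatorname{Im}\langle e^{2i\omega}y_\omega^-,y_\omega^+\rangle=0. \tag{15}$$

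**Step 4 (eliminating the true components).** Write $z(\pm\beta)=z_e\pm z_o$ and $y^\pm=y_e\pm y_o$. We claim that
$$P(z)\ge2f_o(u)|z_o|^2-\frac{2u}{f_e(u)}|z_e|^2. \tag{16}$$
In the chord case, expansion gives equality. In the arc case, let
$$z^\circ(r)=z_e\frac{\cos(r\sqrt u)}{\cos(\beta\sqrt u)}+z_o\frac{\sin(r\sqrt u)}{\sin(\beta\sqrt u)},$$
interpreted as $z_e+z_or/\beta$ when $u=0$. Since $\ddot z^\circ=-uz^\circ$, integration by parts shows that $P(z^\circ)$ equals the right side of (16) and that $P(z)=P(z^\circ)+P(z-z^\circ)$. The function $z-z^\circ$ vanishes at $\pm\beta$, and $u\le(\pi/(2\beta))^2$. The Poincaré inequality on $[-\beta,\beta]$ thus gives $P(z-z^\circ)\ge0$, proving (16).

It follows that
$$\mathcal L_\omega\ge\frac{|e^{2i\omega}y^--y^+|^2-|y^--y^+|^2}{2s}+2\sum_{j\in\{e,o\}}\Big[\frac{|y_j-z_j|^2}{t}+\kappa_j|z_j|^2\Big],$$
where $\kappa_o=c(f_o-tu)$ and $\kappa_e=-cu(t+1/f_e)=-u/(A+tu)$.

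Whenever $1+t\kappa>0$, completing the square gives $|y-z|^2/t+\kappa|z|^2\ge M(\kappa)|y|^2$. Here $\kappa_o>0$ by (10). Also $1+t\kappa_e=A/(A+tu)>0$, because $A=(1+a)/s>0$. Moreover, $M(\kappa_o)=B$ and $M(\kappa_e)=-u/A$.

Now put
$$d_0=y^+-y^-=2y_o,\qquad d_1=e^{i\omega}y^--e^{-i\omega}y^+,$$
so that $d_1+Cd_0=2i\sin\omega\,y_e$. The preceding bounds yield
$$2s\,\mathcal L_\omega\ge|d_1|^2+(sB-1)|d_0|^2-\frac{4\sin^2\omega\,|y_e|^2}{sA}=Q_\omega. \tag{17}$$

**Step 5 (summing the frequencies).** If $|\omega|\ge\gamma$, then $\mathcal L_\omega\ge0$ by (11) and (17). If $\omega=0$, the negative term in (17) vanishes, so again $\mathcal L_\omega\ge0$. In the diagonal class we may take $\phi=0$, and every nonzero frequency satisfies $|\omega|\ge\pi/m\ge\gamma$. This completes that case.

In the full class, $\gamma\le\pi/(2m)\le\pi/4$. It remains to treat a set $\Omega$ containing some $\omega_*$ with $0<|\omega_*|<\gamma$. Every other $\omega\in\Omega$ then satisfies
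$$|\omega|\ge\pi/m-|\omega_*|\ge2\gamma-|\omega_*|,$$
so Lemma B.2 supplies a single $\lambda$ that works on all of $\Omega$. Direct calculation gives $Cd_1+d_0=i\sin\omega\,(e^{i\omega}y^-+e^{-i\omega}y^+)$, and hence
$$S_\omega=2\operatorname{Im}\langle e^{2i\omega}y^-,y^+\rangle.$$
By (15), $\sum_\omega S_\omega=0$. Therefore
$$2s\sum_{\omega\in\Omega}\mathcal L_\omega\ge\sum_{\omega\in\Omega}Q_\omega=\sum_{\omega\in\Omega}(Q_\omega+\lambda S_\omega)\ge0.\qquad\square$$

### B.4 Alignment recovery: proof of Theorem 3.3

*Proof.* **Step 1 (each edge is matched correctly).** Put $\gamma=\gamma_K$ and $R=R_K$. By (3), we can choose $\beta\in(\beta_K,\gamma/2)$ such that $\alpha=\gamma/2-\beta$ satisfies $R\sin\alpha>\epsilon$.

Fix a tree edge $(n,n')$ and index its fits by their true components. The cost of an incorrect matching, minus that of the correct one, is a sum over the nontrivial cycles of a permutation. After reindexing by $\mathbb Z_m$, a cycle of length $m$ contributes the left side of (4). Here $\vartheta_k^-$ and $\vartheta_k^+$ are the fits of the same true component at $x_n$ and $x_{n'}$.

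We check the hypotheses of Proposition 3.2. We have $\gamma\le\pi/(\nu m)$ and $2R\sin\gamma=\Delta$. In the convex setting, parametrize the segment from $x_n$ to $x_{n'}$ affinely by $[-\beta,\beta]$. The trajectories then have Lipschitz constant at most $L\rho/(2\beta)\le R$, so the arc hypothesis holds. In the general setting, $L\rho=2R\sin\beta_K\le2R\sin\beta$, so the chord hypothesis holds.

By (A4), $Z\le2m\epsilon^2<2mR^2\sin^2\alpha$. Every nontrivial cycle thus has positive excess cost, and the correct matching is the unique minimizer.

**Step 2 (uniqueness).** Suppose $\tau_n$ and $\tau_n'$ both satisfy (A4). Apply Step 1 with both endpoints equal to $x_n$, indexing one copy of the fits by $\tau_n$ and the other by $\tau_n'$. Pairing $\tau_n(k)$ with $\tau_n'(k)$ is then the unique minimizer. Pairing each local index with itself has cost zero, so $\tau_n=\tau_n'$. This proves (i).

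**Step 3 (propagation).** At the root $n_0$, the labels correspond to the true components through $\pi_0=\tau_{n_0}^{-1}$. By Step 1, every child inherits its parent's permutation. Induction proves (ii), and (A4) gives (iii).

**Step 4 (comparison with (1)).** Suppose (3) fails. Put $\beta=\min\{\beta_K,\gamma/2\}$ and $\alpha=\gamma/2-\beta$. In either setting, $L\rho\ge2R\sin\beta$ and $\epsilon\ge R\sin\alpha$. Hence
$$2L\rho+4\epsilon\ge4R(\sin\alpha+\sin\beta)\ge4R\sin(\gamma/2)=\Delta\sec(\gamma/2).\qquad\square$$

### B.5 Impossibility: proof of Theorem 3.4

*Proof.* In Steps 1–3 we assume only that (3) fails. Put $\gamma=\gamma_K$, $R=R_K$, $\beta=\min\{\beta_K,\gamma/2\}$ and $\alpha=\gamma/2-\beta$. Then $R\sin\alpha=\epsilon_K^*\le\epsilon$.

**Step 1 (splitting the design).** Deleting a longest MST edge splits the design into nonempty sets $V_0,V_1$. Their distance is at least $\rho$, since a shorter connecting edge would give a shorter spanning tree. The function $\psi(x)=\min\{1,\operatorname{dist}(x,V_0)/\rho\}$ is $(1/\rho)$-Lipschitz and equals $j$ on $V_j$.

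**Step 2 (two rotating polygons).** We associate a Gaussian $\Gamma(\zeta)$ with each $\zeta\in\mathbb C$ satisfying $|\zeta|\le R$.

In the diagonal class, its first coordinate has mean $\operatorname{Re}\zeta$ and standard deviation $2R+\operatorname{Im}\zeta$. Any other coordinates are independent standard normals. Then $\mathcal W_2(\Gamma(\zeta),\Gamma(\zeta'))=|\zeta-\zeta'|$.

In the full class, identify $\mathbb C$ with $\mathbb R^2\subset\mathbb R^p$ and put $\Gamma(\zeta)=\mathcal N(0,\zeta\zeta^\top)$. By (7), $\mathcal W_2(\Gamma(\zeta),\Gamma(\zeta'))=\min_\pm|\zeta\pm\zeta'|$.

In both classes, $\Gamma$ is unchanged by rotation through $2K\gamma=2\pi/\nu$. For $k\in\mathbb Z_K$ we may therefore define
$$\theta_k^\pm(x)=\Gamma\Big(R\exp\big(i\,[\,2k\gamma\pm(\alpha+2\beta\psi(x))\,]\big)\Big),$$
with weights $1/K$. Each model has separation $2R\sin\gamma=\Delta$. In the convex setting, its Lipschitz constant is at most $2R\beta/\rho\le L$. In the general setting, each component is constant on $V_0$ and on $V_1$ and moves by at most $2R\sin\beta\le L\rho$ between them. Thus (A1)–(A3) hold.

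**Step 3 (common local fits).** For $x_n\in V_j$, set
$$\hat\theta_{nk}=\Gamma\big(R\cos\alpha\;e^{i(2k+j)\gamma}\big).$$
In the plus model take $\tau_n(k)=k$ everywhere. In the minus model take $\tau_n(k)=k$ on $V_0$ and $\tau_n(k)=k-1$ on $V_1$. Since $\alpha+2\beta=\gamma-\alpha$, each fit differs in angle from its true component by $\pm\alpha$. Its error is therefore at most
$$|R\cos\alpha-Re^{i\alpha}|=R\sin\alpha\le\epsilon,$$
so (A4) holds. The two correspondences agree on $V_0$ and differ on $V_1$, so no labeling is exact for both. A procedure receives the same input in both models, and its two success probabilities sum to at most one. This completes the diagonal case, including equality in (5).

**Step 4 (nonsingular covariances in the full class).** By continuity, (5) remains true with $\Delta$ replaced by $\Delta+2\eta\sqrt p$ for some $\eta>0$. Perform Steps 1–3 with this separation, then convolve every true and fitted component with $\mathcal N(0,\eta^2\mathbf I_p)$. Convolution does not increase $\mathcal W_2$, so (A3) and (A4) persist. It moves each component by at most $\eta\sqrt p$, so the separation remains at least $\Delta$. All covariances are now bounded and at least $\eta^2\mathbf I_p$. □

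### B.6 Total and random errors: proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Consider a cycle of length $m$ on a tree edge $(n,n')$. Its squared errors sum to
$$Z\le Z_n+Z_{n'}<2I_K\le2m(\epsilon_m^*)^2.$$
In particular $\epsilon_m^*>0$. Choose $\beta\in(\beta_m,\gamma_m/2)$ so close to $\beta_m$ that $Z<2mR_m^2\sin^2(\gamma_m/2-\beta)$. Proposition 3.2 applies with $\gamma=\gamma_m$ and $R=R_m$, as in Step 1 of Appendix B.4, and gives positive excess cost. Every edge is matched correctly, and exactness propagates from the root.

For the converse, let $m$ attain the minimum defining $I_K$, and put $\epsilon=\sqrt{I/m}>\epsilon_m^*$. Then (5) holds with $m$ in place of $K$. Take the two $m$-component models of Theorem 3.4. Add to both the same $K-m$ constant, exactly fitted components, at distance at least $\Delta$ from all others, and use equal weights. The local fits still agree, the correspondences still differ, and $Z_n\le m\epsilon^2=I$. □

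*Proof of Corollary 3.6.* (i) By Theorem 3.5, a union bound, independence, and (6), the failure probability is at most
$$N(1-\lambda)^{-D}e^{-\lambda I_K/\varsigma^2}\qquad(0<\lambda<1).$$
Take $\lambda=1-\eta/2$ and use $(1-\eta/2)/(1-\eta)\ge1+\eta/2$.

(ii) At $L\rho=0$ and $\nu=1$, (2) gives
$$m(\epsilon_m^*)^2=\frac{m\Delta^2}{16\cos^2(\pi/(2m))}.$$
This equals $\Delta^2/4$ for $m=2,3$ and exceeds it for $m\ge4$. The claim follows by continuity of a finite minimum.

(iii) Take constant $\Delta$-separated components with identity covariance, two of whose means are exactly $\Delta$ apart. At a given input, reveal the labels of all the other fits. Labeling the remaining two is a test between equally likely Gaussians with covariance $\varsigma^2\mathbf I_{2p}$ whose means are $\sqrt2\Delta$ apart. With $\Phi$ the standard normal distribution function, its Bayes error is
$$\delta_N=\Phi\Big(-\frac{\Delta}{\sqrt2\,\varsigma}\Big)\ge\Phi\Big(-\sqrt{\frac{2\log N}{1+\eta}}\Big)=N^{-1/(1+\eta)+o(1)}.$$
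The posterior of $(\tau_n)_n$ factorizes over inputs. Thus any rule identifies all the $\tau_n$ with probability at most $(1-\delta_N)^N$. A union bound over the global permutation shows that any alignment is exact with probability at most $K!\,e^{-N\delta_N}$, which tends to zero. □
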